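\documentclass[runningheads]{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{float}

\begin{document}
\title{A Shorter Convergence Proof for Mirror Prox with Adaptation to Inexactness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Shorter Proof for Mirror Prox with Adaptation to Inexactness}
\institute{}
\maketitle

\begin{abstract}
A direct proof is given of the convergence theorem of Stonyakin, Vorontsova and Alkousa for Mirror Prox with adaptation to inexactness. At each iteration we normalize the prox-function so that it vanishes to first order at the current point. The one-step estimate is then the sum of two inequalities read off from the algorithm, and no separate prox lemma or three-point identity is needed. Both accuracy estimates of the theorem are obtained with their original constants. Its iteration bound is false as printed, as a one-dimensional example shows. We prove a bound that holds for all initial parameters and gives the printed one when the initial error parameter is not too small.
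\end{abstract}

\section{Introduction}

Mirror Prox, due to A.\,S.\,Nemirovski \cite{Nem}, extends the extragradient method of G.\,M.\,Korpelevich \cite{Kor} for monotone variational inequalities (VI) to non-Euclidean geometry. A version that finds its step size by backtracking was studied in \cite{GMP}. In \cite{SVA}, F.\,S.\,Stonyakin, E.\,A.\,Vorontsova and M.\,S.\,Alkousa introduced a method, MPAI, which searches simultaneously for the two constants in the condition
\begin{equation}\label{cond}
\langle g(y)-g(x),\,y-z\rangle\leqslant LV(y,x)+LV(z,y)+\delta\|y-z\|\quad\forall\,x,y,z\in Q
\end{equation}
(see Sect.~\ref{sec:statement} for the notation). This note concerns their main result, Theorem~2 of \cite{SVA}, together with their Theorem~1, on which it rests.

The shortest analysis of Mirror Prox known to us is that of M.\,B.\,Cohen, A.\,Sidford and K.\,Tian \cite[Proposition~1]{CST}. It is written for a constant step and $\delta=0$, but carries over to MPAI. It relies on the \emph{prox lemma}: if $p$ minimizes $\langle\xi,\cdot\rangle+V(\cdot,u)$ over $Q$, then
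\begin{equation}\label{proxlemma}
\langle\xi,\,p-x\rangle\leqslant V(x,u)-V(x,p)-V(p,u)\quad\forall\,x\in Q.
\end{equation}
One derives this lemma from the three-point identity of G.\,Chen and M.\,Teboulle \cite{CT}, applies it to both prox steps, and regroups the resulting six divergences and the inner products so that \eqref{cond} applies. The proofs in \cite{SVA}, \cite{GMP} and \cite[Theorem~4.4]{Bub} have the same structure. The recent paper \cite{VB} combines the optimality conditions of the two steps directly, and also develops a three-point identity for its more general divergences.

The results of this note are the following.

- The accuracy estimates of \cite{SVA} are proved without passing through \eqref{proxlemma}. Both prox steps of an iteration have the same centre, so one normalization of the prox-function serves for both. After it, the acceptance test and the optimality conditions already have the form in which they are to be added.

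- The iteration bound $\lceil 2LR^2/\varepsilon\rceil$, stated in \cite{SVA} for $L^0\leqslant2L$ but not proved there, is shown to fail by an arbitrarily large factor. A corrected bound is proved.

We keep Nemirovski's scheme of summing one-step estimates, and our normalization uses a classical fact: affine functions do not affect a Bregman divergence (see e.g.\ \cite{Ban}). The simplification lies in the derivation of the one-step estimate.

\section{Problem Statement and an Example}\label{sec:statement}

Throughout, $Q$ is a non-empty closed convex subset of a finite-dimensional normed space $(E,\|\cdot\|)$ with dual $(E^*,\|\cdot\|_*)$. The prox-function $d:Q\to\mathbb{R}$ is continuously differentiable and $1$-strongly convex. Its Bregman divergence is
\begin{equation}\label{breg}
V(x,y)=d(x)-d(y)-\langle\nabla d(y),\,x-y\rangle,
\end{equation}
so that $V(x,y)\geqslant\frac12\|x-y\|^2$. If $p$ minimizes $\langle\xi,\cdot\rangle+d$ over $Q$, then the derivative of this function at $p$ towards any point of $Q$ is non-negative:
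\begin{equation}\label{opt}
\langle\xi+\nabla d(p),\,x-p\rangle\geqslant0\quad\forall\,x\in Q.
\end{equation}

An operator $g:Q\to E^*$ is monotone if $\langle g(x)-g(y),x-y\rangle\geqslant0$ for all $x,y\in Q$. The weak VI asks for $x_*\in Q$ with $\langle g(x),x_*-x\rangle\leqslant0$ for all $x\in Q$. Accordingly, the error of a point $\widetilde y\in Q$ is measured by $\sup_{x\in Q}\langle g(x),\widetilde y-x\rangle$.

Condition \eqref{cond}, with $L>0$ and $\delta\geqslant0$, is needed only to control the backtracking. We write it with $V(z,y)$, as in the algorithm and in Example~2 of \cite{SVA}. Formula (2) of that paper has $V(y,z)$ instead; this reading is treated in Remark~\ref{rem:order}.

\begin{example}\label{ex:class}
Suppose that $\|g(y)-g(x)\|_*\leqslant L\|y-x\|+\delta$ on $Q$. This includes Lipschitz operators evaluated with error at most $\delta/2$, as well as bounded operators. Then
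\[
\langle g(y)-g(x),\,y-z\rangle\leqslant\frac L2\|y-x\|^2+\frac L2\|y-z\|^2+\delta\|y-z\|,
\]
so \eqref{cond} holds in both readings.
\end{example}

\section{The Adaptive Method and Its Convergence}

The method of \cite{SVA} is recalled as Algorithm~\ref{alg}.

\begin{algorithm}[H]
\caption{MPAI \cite{SVA}, iteration $k=0,1,2,\ldots$}\label{alg}
{\bf Input:} $x^0=\arg\min_{x\in Q}d(x)$, $L^0>0$, $\delta^0>0$.
\begin{algorithmic}[1]
\STATE Put $L^{k+1}:=L^k/2$ and $\delta^{k+1}:=\delta^k/2$.
\STATE Find
\begin{align}
y^{k+1}&:=\arg\min_{x\in Q}\{\langle g(x^k),\,x\rangle+L^{k+1}V(x,x^k)\},\label{step1}\\
x^{k+1}&:=\arg\min_{x\in Q}\{\langle g(y^{k+1}),\,x\rangle+L^{k+1}V(x,x^k)\}.\label{step2}
\end{align}
\STATE Accept these points and end the iteration if
\begin{multline}\label{test}
\langle g(y^{k+1})-g(x^k),\,y^{k+1}-x^{k+1}\rangle\leqslant L^{k+1}V(y^{k+1},x^k)\\
+L^{k+1}V(x^{k+1},y^{k+1})+\delta^{k+1}\|y^{k+1}-x^{k+1}\|.
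\end{multline}
\STATE Otherwise double $L^{k+1}$ and $\delta^{k+1}$ and return to item 2.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th1}
If Algorithm~\ref{alg} has completed $N$ iterations, then for every $x\in Q$
\[
\sum_{k=0}^{N-1}\frac{\langle g(y^{k+1}),\,y^{k+1}-x\rangle}{L^{k+1}}\leqslant V(x,x^0)-V(x,x^N)+\Delta_N,
\]
where $\Delta_N=\sum_{k=0}^{N-1}\frac{\delta^{k+1}}{L^{k+1}}\|y^{k+1}-x^{k+1}\|$.
\end{theorem}

\begin{proof}
Fix $k$ and write $u=x^k$, $y=y^{k+1}$, $z=x^{k+1}$, $a=1/L^{k+1}$ and $e=a\delta^{k+1}\|y-z\|$. The theorem is the sum over $k$ of the inequalities
\begin{equation}\label{onestep}
a\langle g(y),\,y-x\rangle\leqslant V(x,u)-V(x,z)+e.
\end{equation}
In \eqref{step1}--\eqref{onestep} the function $d$ enters only through $V$, which does not change when an affine function is subtracted from $d$. To prove \eqref{onestep} we may therefore assume that $d(u)=0$ and $\nabla d(u)=0$, i.e.\ $V(\cdot,u)=d$.

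Now $y$ minimizes $\langle ag(u),\cdot\rangle+d$ and $z$ minimizes $\langle ag(y),\cdot\rangle+d$. The test \eqref{test}, written out by \eqref{breg} and followed by \eqref{opt} at $y$, gives
\begin{equation}\label{first}
a\langle g(y),\,y-z\rangle\leqslant d(z)+e-\langle ag(u)+\nabla d(y),\,z-y\rangle\leqslant d(z)+e,
\end{equation}
while \eqref{opt} at $z$ reads
\begin{equation}\label{second}
a\langle g(y),\,z-x\rangle\leqslant\langle\nabla d(z),\,x-z\rangle.
\end{equation}
Their sum is \eqref{onestep}, since $d(z)+\langle\nabla d(z),x-z\rangle=d(x)-V(x,z)$. \qed
\end{proof}

For $N\geqslant1$ put
\[
S_N=\sum_{k=0}^{N-1}\frac1{L^{k+1}},\qquad
\widetilde y=\frac1{S_N}\sum_{k=0}^{N-1}\frac{y^{k+1}}{L^{k+1}},\qquad
R^2=\max_{x\in Q}V(x,x^0),
\]
where, as in \cite{SVA}, the maximum is assumed to exist.

\begin{theorem}\label{th2}
Let $g$ be monotone and let $\varepsilon>0$.
\begin{itemize}
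\item[(i)] If Algorithm~\ref{alg} has completed $N$ iterations, then
\begin{equation}\label{gap}
\sup_{x\in Q}\langle g(x),\,\widetilde y-x\rangle\leqslant\frac{R^2}{S_N}+\frac{\Delta_N}{S_N}.
\end{equation}
In particular, the left side is at most $\varepsilon+\Delta_N/S_N$ as soon as
\begin{equation}\label{stop}
S_N\geqslant R^2/\varepsilon.
\end{equation}
\item[(ii)] Assume \eqref{cond}. Let $j\geqslant0$ be the least integer with $2^jL^0\geqslant L$ and $2^j\delta^0\geqslant\delta$, and put $M=2^jL^0$. Then every iteration terminates, and \eqref{stop} is reached within $\lceil MR^2/\varepsilon\rceil$ iterations. This number is at most $\lceil2LR^2/\varepsilon\rceil$ if $L^0\leqslant2L$ and
\begin{equation}\label{init}
\delta^0\geqslant\delta\min\{1,\,L^0/L\}.
\end{equation}
\end{itemize}
\end{theorem}

\begin{proof}
(i) For $x\in Q$, monotonicity, Theorem~\ref{th1} and $V\geqslant0$ give
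\[
S_N\langle g(x),\,\widetilde y-x\rangle\leqslant\sum_{k=0}^{N-1}\frac{\langle g(y^{k+1}),\,y^{k+1}-x\rangle}{L^{k+1}}\leqslant R^2+\Delta_N.
\]

(ii) Every pair of parameters tried has the form $(2^iL^0,2^i\delta^0)$ with $i\in\mathbb{Z}$. The exponent starts from $0$ and increases, by one, only after a rejection. By \eqref{cond} there is no rejection at $i=j$. So $i\leqslant j$ throughout, every iteration terminates, and $S_N\geqslant N/M$.

Under \eqref{init}, any $i\geqslant0$ with $2^iL^0\geqslant L$ also has $2^i\delta^0\geqslant\delta$. The minimality of $j$ then gives $M=L^0$ or $M<2L$. \qed
\end{proof}

\begin{remark}
Theorem~\ref{th1} and Theorem~\ref{th2}(i) are the estimates of \cite{SVA}, unchanged. The last assertion of \cite[Theorem~2]{SVA} is the bound $\lceil2LR^2/\varepsilon\rceil$ without \eqref{init}, which is refuted in Sect.~\ref{sec:example}. For arbitrary inputs, the minimality of $j$ gives
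\[
M\leqslant\max\{L^0,\;2L,\;2\delta L^0/\delta^0\}.
\]
The doubling argument is standard. A similar dependence on the initial error parameter appears, for a related gradient method, in a later paper of F.\,S.\,Stonyakin \cite[Remark~1.3]{Sto}.
\end{remark}

\begin{remark}
The earlier proofs convert each optimality condition into three divergences and then cancel four of the six. Here these conditions are used as they stand, and the definition of $V$ is the only identity applied to them. The three-point identity is what one obtains by writing out the fact that $V(\cdot,u)$ and $d$ generate the same divergence; using this fact as a normalization saves the conversion and the cancellation. For $e=0$, the outer inequality in \eqref{first} is the termination test for the inner loop in \cite{Nem}.
\end{remark}

\begin{remark}
The proof uses each of \eqref{step1}, \eqref{step2} and \eqref{test} exactly once, and no two of them imply \eqref{onestep}. Indeed, take $Q=[-1,1]$, $d(x)=x^2/2$, $u=0$, $a=1$ and $\delta^{k+1}=1/4$. The choices
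\[
(g(x),y,z)=(1,1,-1),\qquad(0,0,1),\qquad(4x-2,1,-1)
\]
violate only \eqref{step1}, only \eqref{step2} and only \eqref{test}, respectively. At $x=-1$, inequality \eqref{onestep} would read $2\leqslant1$, $0\leqslant-5/4$ and $4\leqslant1$.
\end{remark}

\begin{remark}\label{rem:order}
Suppose that \eqref{cond} is known only with $V(y,z)$ in place of $V(z,y)$. This makes no difference in the Euclidean setup or in Example~\ref{ex:class}. In general it implies \eqref{cond} with the constants $L/\ln2$ and $\delta$, so Theorem~\ref{th2}(ii) applies with $L/\ln2$ in place of $L$.

To see this, put $z_t=y+t(z-y)$, $h(t)=V(z_t,y)$ and
\[
c=\langle g(y)-g(x),\,y-z\rangle-\delta\|y-z\|.
\]
By \eqref{breg}, $V(y,z_t)=th'(t)-h(t)$. The hypothesis at $(x,y,z_t)$, divided by $t^2$, is therefore
\[
\frac ct\leqslant\frac{LV(y,x)}{t^2}+L\left(\frac{h(t)}t\right)'.
\]
Integrating over $[1/2,1]$ and using $h(1/2)\geqslant0$, we obtain $c\ln2\leqslant LV(y,x)+LV(z,y)$.
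\end{remark}

\section{A One-dimensional Example: Dependence on the Initial Error Parameter}\label{sec:example}

In this section we compute a run of Algorithm~\ref{alg} exactly, to show that $L^0\leqslant2L$ alone does not give the iteration bound of \cite{SVA}. Let
\[
Q=[-1,1],\qquad d(x)=x^2/2,\qquad g(x)=4x-2,
\]
so that $x^0=0$ and $R^2=1/2$. The operator is continuous and monotone, and $|g(y)-g(x)|\leqslant8$ on $Q$. By Example~\ref{ex:class}, both readings of \eqref{cond} hold with $\delta=8$ and any $L>0$. Take $L=L^0=2^{-m}$ for an integer $m\geqslant0$, and $\delta^0=L^0/2$.

Each pair of parameters tried is $(\ell,\ell/2)$, where $\ell$ is a power of two. From the point $0$, step \eqref{step1} returns the projection $y$ of $2/\ell$ onto $Q$, and step \eqref{step2} returns the projection $z$ of $-g(y)/\ell$. The outcomes are listed in Table~\ref{tab}.

\begin{table}[H]
\centering
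\caption{Trials of Algorithm~\ref{alg} from the point $0$ for $g(x)=4x-2$.}\label{tab}
\begin{tabular}{|c|c|c|c|c|c|}
\hline
Trial & $y$ & $z$ & Left side of \eqref{test} & Right side of \eqref{test} & Outcome\\ \hline
$\ell\leqslant2$ & $1$ & $-1$ & $8$ & $7\ell/2\leqslant7$ & rejected\\ \hline
$\ell=4$ & $1/2$ & $0$ & $1$ & $2$ & accepted\\ \hline
\end{tabular}
\end{table}

The first iteration thus ends with $L^1=4$ and $x^1=0$. Each later one rejects $\ell=2$, accepts $\ell=4$ and returns to $0$. Hence $S_N=N/4$, and \eqref{stop} first holds at $N=\lceil4R^2/\varepsilon\rceil$.

For $L=1$ and $\varepsilon=1/2$ this is $4$ iterations, whereas $\lceil2LR^2/\varepsilon\rceil=2$. As $\varepsilon\to0$, the ratio of the two counts tends to $2/L=2^{m+1}$, which can be arbitrarily large. In the same example $M=16$ for every $m$, so the bound of Theorem~\ref{th2}(ii) is within a factor $4$ of the true count.

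\section{Conclusion}

Once the prox-function is normalized at the current iterate, the one-step estimate for MPAI is the sum of \eqref{first} and \eqref{second}. This gives the accuracy estimates of \cite{SVA} with no auxiliary lemma. With a constant step and $\delta=0$, the same lines prove \cite[Proposition~1]{CST}. The proofs of Theorems~\ref{th1} and~\ref{th2} use strong convexity only for $V\geqslant0$ and for the existence of the prox steps, so they apply to any differentiable convex $d$ for which these steps exist. The iteration bound has to take $\delta^0$ into account, and under \eqref{init} it has the form stated in \cite{SVA}.

\end{document}
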